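# Tolerances and the parameterized complexity of periodic timetabling

Claude

*Autonomous unpublished manuscript*

**Abstract**

The periodic event scheduling problem (PESP) is weakly NP-hard on networks of treewidth 2 and W[1]-hard with respect to the treewidth $k$. The known dynamic program takes $O(nT^k)$ time for $n$ events and period $T$. We ask by how much, and on which activities, the bounds have to be relaxed to remove $T$ from this running time. Call a cycle ambiguous if its bounds admit two different multiples of $T$ as total duration. We show that it suffices to prescribe two-sided tolerances that add up to at least $\varepsilon T$ on every ambiguous cycle, however they are distributed. Given a tree decomposition of width $k$, we use $f(k)\,\varepsilon^{-k}m^{O(1)}$ arithmetic operations on a network with $m$ activities to detect infeasibility or to find a timetable within these tolerances. If the weights are passenger loads, its total travel time exceeds the optimum by at most $\varepsilon T$ times the number of passengers. A faster algorithm for line-based networks whose lines are paths keeps all driving and dwelling bounds exact. If instead every bound and the optimal travel time may be missed by a factor $1+\varepsilon$, then $(k\log T/\varepsilon)^{O(k)}$ times a polynomial suffices. Under the Exponential Time Hypothesis, none of $k$, $\log T$ and $1/\varepsilon$ can have exponent $o(k)$ in this bound. Tolerating $T/5$ on upper bounds only, or less than $T/8$ on each cycle as a whole, leaves the problem hard.

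**Keywords** Periodic event scheduling problem · Periodic timetabling · Treewidth · Parameterized approximation · Resource augmentation

**Mathematics Subject Classification** 68Q27 · 68W25 · 90B35 · 90C39

## 1 Introduction

In the *periodic event scheduling problem* (PESP, Serafini & Ukovich, 1989), the arrivals and departures of a transport system are placed on a circle of length $T$. The activities between these events have lower and upper bounds on their durations, and the weighted sum of the durations is to be minimized.

Lindner and Reisch (2022) studied PESP on networks of small treewidth. They solve instances with $n$ events and treewidth $k$ in $O(nT^k)$ time, and they give two reasons why the period cannot be dropped from this bound. Feasibility is NP-hard for $k=2$ when $T$ is encoded in binary. It is W[1]-hard with respect to $k$ even when $T$ is encoded in unary. Dabrowski et al. (2021) obtained related results for non-periodic disjunctive temporal problems.

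Both reductions of Lindner and Reisch distinguish times that differ by a tiny fraction of the period, whereas timetables are planned with buffers. This raises the following question: *how much tolerance is needed, and where must it be placed, for the period to disappear from the running time?*

There is an easy answer if every activity tolerates an error of $\varepsilon T$: round all times to a grid with $\lceil 1/\varepsilon\rceil$ points. But this effectively erases the narrow bounds of driving and dwelling activities, and along a line the errors can add up to many periods. We are interested in tolerances that are much smaller than $\varepsilon T$, or zero, on such activities.

We introduce two kinds of tolerance in Sect. 2. An *$\varepsilon$-cover* assigns two-sided tolerances to the activities so that every ambiguous cycle receives at least $\varepsilon T$ in total. For example, each activity may tolerate an $\varepsilon$-fraction of its own span. A *proportional* tolerance lets each bound be missed by a factor $1+\varepsilon$, in the spirit of speed augmentation (Kalyanasundaram & Pruhs, 2000).

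Section 3 contains the hardness results. Relaxing only upper bounds by $T/5$ leaves PESP NP-hard at treewidth 2. Allowing an error below $T/8$ on each cycle as a whole leaves it W[1]-hard. With binary $T$, so does a proportional tolerance of five percent, and we derive three lower bounds from the Exponential Time Hypothesis (ETH).

Our main result, in Sect. 4, is that every $\varepsilon$-cover removes the period: $T^k$ becomes $\varepsilon^{-k}$, up to a function of $k$ and a fixed polynomial, at an additive loss in the objective. The reason is that each event has a short list of candidate times, which can be computed without knowing a timetable. For proportional tolerances, we replace $T^k$ by $(k\log T/\varepsilon)^{O(k)}$ and lose a factor $1+\varepsilon$ in the objective. This matches all three lower bounds. To our knowledge, neither kind of tolerance was previously known to allow a polynomial-time algorithm for each fixed treewidth.

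In Sect. 5, we turn to the line-based networks of Lindner and Reisch. If the lines are paths and only transfers are relaxed, then $O(1/\varepsilon)$ candidate times per event are enough. Sect. 6 concludes.

The closest earlier approximation results concern other problems. McDiarmid and Reed (2003) gave an approximation scheme for channel assignment on graphs of bounded treewidth. Lampis (2014) evaded W[1]-hardness by rounding table entries to powers of $1+\delta$ along a shallow tree decomposition, and Katsikarelis et al. (2019) applied this to distances. Section 4.3 uses their idea, together with a deformation of the time axis that reconciles rounded partial timetables. The lists of Sect. 4.2 combine distances to separator vertices, as in distance labeling (Gavoille et al., 2004), with shortest paths from staggered starting values, as in Miller et al. (2013).

## 2 The periodic event scheduling problem with tolerances

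An instance $I=(G,T,\ell,u,w)$ consists of

- a directed multigraph $G=(V,A)$ with $n$ *events* and $m$ *activities*, which we may assume to be weakly connected,
- a period $T\in\mathbb N$,
- bounds $\ell,u\in\mathbb Z^A$ with $0\le\ell\le u$ and $\ell<T$,
- weights $w\in\mathbb Q_{\ge0}^A$.

The *span* of an activity $a$ is $u_a-\ell_a$. For $\pi\in\mathbb R^V$ and $ij\in A$, we write $(\nabla\pi)_{ij}:=\pi_j-\pi_i$. By $[\cdot]_T$ we denote the remainder in $[0,T)$.

**Definition 2.1** A *schedule* is a pair $(\pi,x)\in\mathbb R^V\times\mathbb R^A$ with $x\equiv\nabla\pi \pmod T$. Its *cost* is $w^\top x$. It is *feasible* if $\ell\le x\le u$. The minimum cost of a feasible schedule is $\mathrm{OPT}$.

Thus $\pi$ is a timetable and $x$ its periodic tension. The cost differs from the weighted slack by the constant $w^\top\ell$. Once the integer offsets $(x-\nabla\pi)/T$ are fixed, minimizing the cost is a totally unimodular linear program. A feasible schedule can therefore be made integral in polynomial time without increasing its cost.

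Let $b_v$ be the total weight entering $v$ minus the total weight leaving $v$, and put
$$P:=\sum_{v\in V}\max(b_v,0).$$
If $w$ counts passengers traveling along directed paths, then $P$ is at most the number of passengers. Since $\sum_v b_v=0$, every $\varphi\in\mathbb R^V$ satisfies
$$w^\top\nabla\varphi=b^\top\varphi\le P\cdot\bigl(\max_v\varphi_v-\min_v\varphi_v\bigr).\tag{1}$$

A *cycle* is a simple cycle of the underlying undirected multigraph, together with a direction of traversal. We identify it with its incidence vector $\gamma=\gamma_+-\gamma_-$, where $\gamma_+$ marks the forward and $\gamma_-$ the backward activities. Every schedule satisfies $\gamma^\top x\in T\mathbb Z$.

**Definition 2.2** The *range* of a cycle $\gamma$ is the interval
$$[\gamma_+^\top\ell-\gamma_-^\top u,\ \gamma_+^\top u-\gamma_-^\top\ell].$$
The cycle is *ambiguous* if its range contains at least two multiples of $T$. Its *excess* in a schedule $(\pi,x)$ is $\gamma_+^\top(x-u)+\gamma_-^\top(\ell-x)$.

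In a feasible schedule, $\gamma^\top x$ lies in the range of $\gamma$. These are the cycle inequalities. The excess measures their violation and is always an integer. The negative cycle criterion, applied to the system $\ell\le x+\nabla\varphi\le u$ in the unknown $\varphi$, gives the following.

**Lemma 2.3** (Odijk, 1994) *An instance is feasible if and only if it has a schedule in which no cycle has positive excess.*

**Definition 2.4** Let $t\in\mathbb Q_{\ge0}^A$. A schedule is *$t$-feasible* if $\ell-t\le x\le u+t$. The vector $t$ is an *$\varepsilon$-cover* if its entries sum to at least $\varepsilon T$ on every ambiguous cycle.

**Example 2.5** The spans on an ambiguous cycle sum to at least $T$, so $t=\varepsilon(u-\ell)$ is an $\varepsilon$-cover. Another one is obtained from any set $F\subseteq A$ without ambiguous cycles, such as a forest, by setting $t=0$ on $F$ and $t=\varepsilon T$ elsewhere.

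**Definition 2.6** A schedule is *$\varepsilon$-proportional* if $\ell/(1+\varepsilon)\le x\le(1+\varepsilon)u$.

We say that an algorithm *finds* a relaxed schedule of a given cost if it returns one whenever $I$ is feasible. If $I$ is infeasible, the algorithm may report this or return a relaxed schedule of arbitrary cost.

All algorithms receive a rational $\varepsilon\in(0,1]$ and a tree decomposition of $G$ of width $k\ge1$ with $O(n)$ nodes. One of width at most $2\,\mathrm{tw}(G)+1$ is computable in $2^{O(\mathrm{tw}(G))}n$ time (Korhonen, 2021). We write $|I|$ for the binary length of the entire input. Arithmetic operations include rounding down and are applied only to numbers of polynomial length. Finally, $\log y$ means $\max(2,\log_2y)$. From $(\ln y)^j\le j!\,y$ we get
$$(\log y)^j\le(2j)^j\,y\qquad\text{for } y\ge1,\ j\in\mathbb N.\tag{2}$$

**Table 1** Overview of the results

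| Relaxation | Result | Reference |
|---|---|---|
| None | $O(nT^k)$; NP-hard for $k=2$; W[1]-hard | Lindner and Reisch (2022) |
| $T/5$ on upper bounds only | NP-hard for $k=2$ | Theorem 3.1 |
| Excess below $T/8$ on each cycle | W[1]-hard | Theorem 3.2 |
| Factor $1+\varepsilon$ | $(k\log T/\varepsilon)^{O(k)}\lvert I\rvert^{O(1)}$, tight under ETH | Theorems 3.5, 4.10 |
| Any $\varepsilon$-cover | $(2k)^{O(k)}\varepsilon^{-k}m^{O(1)}$ | Theorem 4.4 |
| $\varepsilon T$ outside a forest | $O(k^{O(1)}(6/\varepsilon)^km)$ | Theorem 5.2 |

## 3 Hardness results

### 3.1 One-sided tolerances

One would prefer to keep all lower bounds exact. However, reversing an activity turns its upper bound into a lower bound. We use reverse copies as in Nachtigall's reduction; see Lindner and Reisch (2022, Theorem 2.6).

**Theorem 3.1** *On networks of treewidth 2, it is NP-hard to distinguish feasible instances from instances that have no schedule with $\ell\le x\le u+T/5$.*

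*Proof* Feasibility is NP-hard at treewidth 2 (Lindner & Reisch, 2022, Theorem 4.6). By integrality, we may assume that all spans are at most $T-1$. Subdividing each activity once, we achieve spans of at most $T/2$. Now add to each activity $a$ a reverse copy with lower bound $[-u_a]_T$ and the same span. These steps preserve feasibility, infeasibility and treewidth 2.

In a relaxed schedule, $x_a\in[\ell_a,u_a+T/5]$, and the reverse copy forces $x_a\in[\ell_a-T/5,u_a]+T\mathbb Z$. As $u_a+T/5<\ell_a-T/5+T$, we obtain $x_a\in[\ell_a,u_a]$. Hence the instance is feasible. □

### 3.2 Tolerances for whole cycles

An $\varepsilon$-cover is attached to the activities, so a long cycle may collect much more than $\varepsilon T$. In view of Lemma 2.3, one could ask instead for excess at most $\varepsilon T$ on every cycle. This turns out to be too much.

**Theorem 3.2** *It is W[1]-hard with respect to treewidth to distinguish feasible instances from instances in which every schedule has a cycle of excess at least $T/8$. This holds even if $T$ is encoded in unary.*

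*Proof* In MULTIDIMENSIONAL SUBSET SUM, we are given $c_1,\dots,c_r,C\in\mathbb Z_{\ge0}^d$ and ask whether some subset of the $c_i$ sums to $C$. This is W[1]-hard with respect to $d$ for unary input (Ganian et al., 2021). Give all vectors an additional coordinate with index 0 and value 0. Let $M$ be one more than the sum of all entries of all these vectors, and put $T:=16M$ and $e_{ij}:=8M+c_{ij}$.

A *block* consists of $d+1$ *rails*, numbered $0,\dots,d$, with a common start event and a common end event. Rail $j$ is a sequence of $r$ *beads*, followed by one activity with both bounds equal to $[-C_j]_T$. Bead $(i,j)$ is a pair of parallel activities with bounds $[0,e_{ij}]$ and $[e_{ij},T]$, as in the SUBSET SUM reduction of Lindner and Reisch. For $i,j\ge1$, a *rung* with bounds $[T-M,T+M]$ leads from the end of bead $(i,0)$ to the end of bead $(i,j)$.

Arrange $T$ blocks in a ring, identifying the end of each with the start of the next. Sweeping around the ring, while keeping the first event in every bag, gives a tree decomposition of width at most $d+2$.

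If $z\in\{0,1\}^r$ is a solution, let the time advance by $z_ie_{ij}$ across each bead $(i,j)$. All rungs are satisfied, and every rail advances the time by $8M\sum_iz_i$ modulo $T$. The ring of $T$ blocks closes up, so the instance is feasible.

Now suppose that there is no solution, but some schedule has all excesses below $T/8=2M$. Let $x$ and $x'$ be the durations of the first and second activity of bead $(i,j)$. The two cycles in the bead have excesses $x-x'$ and $x'-x-T$. Both are multiples of $T$, so $x'-x\in\{0,T\}$. Put $z_{ij}:=1$ if $x'=x$ and $z_{ij}:=0$ otherwise, and let $y_{ij}:=x-z_{ij}e_{ij}$. In both cases, one activity of the bead contributes $y_{ij}$ to the excess when traversed forward, and the other contributes $-y_{ij}$ when traversed backward.

Consider the cycles formed by the beads $(i,j)$ and $(i,0)$ and the at most two rungs between their ends. Let $\eta_i$ be the duration of the rung after bead $(i,j)$ minus $T$, with $\eta_0:=0$, and put
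$$E:=y_{ij}-\eta_i-y_{i0}+\eta_{i-1}.$$
One of these cycles has excess at least $|E|-2M$, so $|E|<4M$. On the other hand, $E\equiv 8Mz_{i0}-z_{ij}e_{ij}\pmod T$, which gives $|E|>7M$ if $z_{ij}\ne z_{i0}$. Hence $z_{ij}=z_{i0}$ within each block.

Let $Y_j$ be $\sum_iy_{ij}$ plus the deviation $x_a-\ell_a$ of the last activity $a$ of rail $j$. Then
$$Y_j-Y_0\equiv C_j-\sum_iz_{i0}c_{ij}\pmod T.$$
For some $j$, the right-hand side is a nonzero integer of absolute value less than $T$. Thus $\max_jY_j-\min_jY_j\ge1$ in every block. Go once forward around the ring along rails with maximum $Y_j$, and once backward along rails with minimum $Y_j$. The excesses of these two cycles sum to at least $T$, a contradiction. □

### 3.3 Proportional tolerances

#### 3.3.1 Reducing MULTICOLORED CLIQUE

In MULTICOLORED CLIQUE, a graph has $r$ vertex classes, each numbered $1,\dots,q$ with $q\ge2$, and we seek a clique with one vertex from each class. The problem is W[1]-hard with respect to $r$. Under ETH, it has no $f(r)q^{o(r)}$ algorithm for any computable $f$ (Cygan et al., 2015, Chaps. 13 and 14), and no $2^{o(r\log r)}$ algorithm when $q=r$ (Lokshtanov et al., 2018).

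We represent the numbers $1,\dots,q$ by the *marks* of a *ruler*. Mark $a$ consists of an event $o_a$ and an integer $\sigma_a\ge0$, and its *position* is $\pi_{o_a}+\sigma_a$. We use three rulers, each with a length $M$:

- (R1) All $o_a$ are the same event, $\sigma_a=2^a$, and $M=2^q$.
- (R2) The $o_a$ form a directed path with bounds $[1,1]$, $\sigma_a=0$, and $M=q$.
- (R3) All $o_a$ are the same event, $\sigma_a=a$, and $M=q$.

**Definition 3.3** Given a MULTICOLORED CLIQUE instance and a ruler, put $T:=100M$. For each class $i$, add an event $v_i$ and an activity $o_1v_i$ with bounds $[0,M]$.

A *comparison* of $v_i$ with mark $a$ has two new events $c,c'$, an activity $cc'$ with bounds $[\sigma_a,\sigma_a]$, and two activities with bounds $[0,80M]$. These are $o_ac$ and $c'v_i$ for the comparison "$v_i\ge a$", and $co_a$ and $v_ic'$ for "$v_i\le a$".

For each non-adjacent pair of a vertex $a$ in class $i$ and a vertex $a'$ in class $j\ne i$, create the comparisons
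$$v_i\le a-1,\qquad v_i\ge a+1,\qquad v_j\le a'-1,\qquad v_j\ge a'+1.$$
If one refers to a non-existent mark, replace it by a new copy of one that does not. Join the four events $c$ in a directed cycle whose activities have bounds $[25M,25M]$.

The network has $O(r^2q^2)$ activities. Deleting the ruler and all $v_i$ leaves 4-cycles with pendant edges. This gives a tree decomposition of width at most $r+3$ for (R1) and (R3), and at most $r+q+2$ for (R2).

**Lemma 3.4** *Let $\varepsilon=1/20$ for (R1) and (R2), and $\varepsilon=0$ for (R3). If there is a multicolored clique, then the instance of Definition 3.3 is feasible. If the instance has an $\varepsilon$-proportional schedule, then there is a multicolored clique.*

*Proof* Given a clique, put $\pi_{o_1}:=0$ and place each $v_i$ at the position of the mark of the chosen vertex. The ruler events and all $v_i$ then lie in $[0,M]$. In each group of four comparisons, at least one is true. Place its event $c$ at the time of the ruler event it is joined to; this satisfies all three of its activities. The events of the other three comparisons then lie in $[25M,77M]$. Their activities with bounds $[0,80M]$ get durations in $[23M,77M]$.

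Conversely, take an $\varepsilon$-proportional schedule with $\pi_{o_1}=0$. We may represent the times of the ruler events and of all $v_i$ in $[0,1.05M]$. Put
$$p_a^-:=\pi_{o_a}+\frac{\sigma_a}{1+\varepsilon},\qquad p_a^+:=\pi_{o_a}+(1+\varepsilon)\sigma_a.$$
For each of the three rulers, $p_a^+<p_{a+1}^-$. From class $i$, select the smallest $a$ with $\pi_{v_i}\le p_a^+$, or $a=q$ if there is none. Then
$$p_{a-1}^+<\pi_{v_i}<p_{a+1}^-,\tag{3}$$
as far as these marks exist.

Consider a group of four comparisons. The durations on its 4-cycle are positive and at most $26.25M$, so they sum to $T$. Hence for one of the comparisons, we can represent the times so that $|\pi_c|\le13.125M$ and $\pi_{c'}=\pi_c+x_{cc'}$. Along its two other activities, the time differences are less than $16M$ in absolute value. They are congruent modulo $100M$ to durations in $[0,84M]$, and are therefore nonnegative.

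If this comparison is "$v_i\ge a$", we conclude $\pi_{v_i}\ge p_a^-$. If it is "$v_i\le a$", we conclude $\pi_{v_i}\le p_a^+$. By (3), the two non-adjacent vertices defining the group are not both selected. The selected vertices thus form a clique. □

#### 3.3.2 Lower bounds

**Theorem 3.5** *Consider the problem of distinguishing feasible instances from instances without an $\varepsilon$-proportional schedule. For $\varepsilon=1/20$ and binary $T$, it is W[1]-hard with respect to $k$. Under ETH, and for any computable $f$, it cannot be solved in time*

1. *$f(k)(\log T)^{o(k)}|I|^{O(1)}$ for $\varepsilon=1/20$,*
2. *$k^{o(k)}(\log T)^{O(k)}|I|^{O(1)}$ for $\varepsilon=1/20$,*
3. *$f(k)\,\varepsilon^{-o(k)}(\log T)^{O(k)}|I|^{O(1)}$ when $\varepsilon$ is part of the input.*

*The third bound also holds for $t$-feasible schedules in place of $\varepsilon$-proportional ones, where $t$ is a given $\varepsilon$-cover.*

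*Proof* With (R1), we have $k\le r+3$ and $\log T=O(q)$. This proves W[1]-hardness and the first bound. With (R2) and $q=r$, we have $k\le 2r+2$ and $T=100r$. The second running time would then be $2^{o(r\log r)}$.

For the third bound, use (R3) and $\varepsilon:=1/(2nT)$. The constant vector $t:=\varepsilon T$ is an $\varepsilon$-cover. As $u\le T$, every $\varepsilon$-proportional schedule is $t$-feasible. In a $t$-feasible schedule, each excess is an integer of value at most $1/2$, so the instance is feasible by Lemma 2.3. Both relaxed problems therefore decide exact feasibility, and Lemma 3.4 applies. Finally, $T$ and $1/\varepsilon$ are polynomial in $r$ and $q$, and (2) absorbs the factor $(\log T)^{O(k)}$. □

## 4 Parameterized algorithms

### 4.1 A dynamic program on lists

We first adapt the dynamic program of Lindner and Reisch (2022, Appendix A) to the case that every event is restricted to a few translates of a common grid.

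**Lemma 4.1** *Let $t\in\mathbb Q_{\ge0}^A$, $Q\in\mathbb N$ and $g:=T/Q$. For each event $v$, let $L_v$ be a set of at most $c$ rationals. With $O(k^{O(1)}c^{k+1}Q^km)$ arithmetic operations, one can compute a cheapest $t$-feasible schedule with $\pi_v\in L_v+g\mathbb Z$ for all $v$, or decide that there is none.*

*Proof* Encode $\pi_v$ modulo $T$ by an element of $L_v\times\mathbb Z/Q\mathbb Z$. Given $\pi$, the best duration $x_a$ is the smallest number that is at least $\ell_a-t_a$ and congruent to $(\nabla\pi)_a$. Charge $w_ax_a$ if $x_a\le u_a+t_a$, and $\infty$ otherwise. We minimize the sum of these charges by the usual dynamic program on a nice tree decomposition with $O(km)$ nodes, charging each activity at a node of its own.

Adding a common element of $\mathbb Z/Q\mathbb Z$ to all second components does not change any charge. We may hence fix one second component per bag, which leaves at most $c^{k+1}Q^k$ table entries. At a forget node, there are at most $c^kQ^{k-1}$ entries, each a minimum of at most $cQ$ values. At all other nodes, an entry takes a constant number of lookups. □

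### 4.2 Tolerances that cover the ambiguous cycles

Let $t$ be an $\varepsilon$-cover. Events joined by activities of small tolerance cannot be rounded independently. Instead, we move some events to the grid and let them drag their neighbors along. Two things keep the lists short. We arrange that an event can only be dragged by one of a few others. Moreover, dragging acts only along paths of small total tolerance, and such paths do not form ambiguous cycles.

An *elimination forest* of $G$ is a rooted forest on $V$ such that for every activity, one endpoint is an ancestor of the other. Each event counts as its own ancestor, and roots have depth 1. On every path of $G$, an event of minimum depth is an ancestor of all the others. Repeatedly removing a bag that halves the current component gives, in polynomial time, an elimination forest of height
$$H\le(k+1)(1+\log_2n);$$
see Bodlaender et al. (1995). We put
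$$Q:=\lfloor2H/\varepsilon\rfloor+1,\qquad g:=T/Q,\qquad\rho:=Hg<\varepsilon T/2.$$

For a vector $y$ on the activities of a subnetwork, let $D(y)$ be the following digraph. Each activity $a=ij$ of the subnetwork gives an arc from $i$ to $j$ of length $u_a+t_a-y_a$ and an arc from $j$ to $i$ of length $y_a-\ell_a+t_a$. Replacing $y$ by $y+\nabla\psi$ subtracts $\psi_v-\psi_h$ from the length of every walk from $h$ to $v$.

**Algorithm 4.2** For each event $v$, do the following.

1. Compute the undirected distances $d(v,\cdot)$ in $G$ with respect to the lengths $t$. Let $G_v$ consist of the events $i$ with $d(v,i)\le\rho$ and the activities $ij$ with $\min\{d(v,i),d(v,j)\}+t_{ij}\le\rho$. Choose a shortest path tree of $G_v$ rooted at $v$.
2. Set $y^v_a:=0$ on this tree. For every other activity $a$ of $G_v$, direct its fundamental cycle along $a$, and let $y_a^v$ be a multiple of $T$ in the range of this cycle. If there is none, report infeasibility.
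3. If $D(y^v)$ has a negative cycle, report infeasibility. Otherwise, let $L_v$ be the set of distances in $D(y^v)$ from $h$ to $v$, where $h$ runs over the ancestors of $v$ that lie in $G_v$.

Every path in $G$ that ends at $v$ and has total tolerance at most $\rho$ lies in $G_v$. In particular, the tree in Step 1 spans $G_v$ and realizes the distances $d(v,\cdot)$. The algorithm takes $O(n^2m)$ operations, and $|L_v|\le H$.

**Lemma 4.3** *Let $t$ be an $\varepsilon$-cover and $(\pi,x)$ a feasible schedule. Then Algorithm 4.2 does not report infeasibility. Moreover, there is a $\varphi\in[0,\rho)^V$ such that $(\pi+\varphi,x+\nabla\varphi)$ is $t$-feasible and $\pi_v+\varphi_v\in L_v+g\mathbb Z$ for all $v$.*

*Proof* We first compare $x$ with $y^v$. The fundamental cycle $\gamma$ of an activity $ij$ in $G_v$ has total tolerance at most
$$d(v,i)+t_{ij}+d(v,j)\le2\rho<\varepsilon T,$$
so it is not ambiguous. Hence $\gamma^\top x$ is the only multiple of $T$ in its range, and $\gamma^\top x=y^v_{ij}=\gamma^\top y^v$. Since this holds for all fundamental cycles, there is a vector $\psi^v$ with
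$$x=y^v+\nabla\psi^v\quad\text{on }G_v.\tag{4}$$
All arcs of $D(x)$ have nonnegative length, so $D(y^v)$ has no negative cycle. As $y^v\equiv0\pmod T$ and $G_v$ is connected, (4) also gives
$$\psi^v_v-\psi^v_h\equiv\pi_v-\pi_h\pmod T\quad\text{for all }h\text{ in }G_v.\tag{5}$$

Next we define $\varphi$. For an event $h$ of depth $j$, let $\beta_h$ be the unique number in $[(j-1)g,jg)$ with $\pi_h+\beta_h\in g\mathbb Z$. Events of smaller depth thus have strictly smaller values. Writing $\operatorname{dist}$ for distances in $D(x)$, put
$$\varphi_v:=\min_{h\in V}\bigl(\beta_h+\operatorname{dist}(h,v)\bigr).$$
Then $0\le\varphi_v\le\beta_v<\rho$. By the triangle inequality, $\varphi_j-\varphi_i$ is at most the length of any arc of $D(x)$ from $i$ to $j$. This says precisely that $\ell-t\le x+\nabla\varphi\le u+t$.

Fix $v$, a minimizer $h$, and a shortest path $W$ from $h$ to $v$ in $D(x)$. If an event $h'$ on $W$ had smaller depth than $h$, then $\beta_{h'}<\beta_h$ and $\operatorname{dist}(h',v)\le\operatorname{dist}(h,v)$, contradicting the choice of $h$. So $h$ has minimum depth on $W$ and is an ancestor of $v$.

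Since $x$ is feasible, both arcs of an activity $a$ have length at least $t_a$. The total tolerance on $W$ is therefore at most $\operatorname{dist}(h,v)<\rho$, and $W$ lies in $G_v$. By (4), $W$ is also a shortest path in $D(y^v)$. Its length there is
$$s:=\operatorname{dist}(h,v)+\psi^v_v-\psi^v_h,$$
and $s\in L_v$. Using (5), we conclude
$$\pi_v+\varphi_v=\pi_v+\beta_h+s-(\psi^v_v-\psi^v_h)\equiv(\pi_h+\beta_h)+s\pmod T.$$
Both $\pi_h+\beta_h$ and $T$ are multiples of $g$. □

**Theorem 4.4** *Given an $\varepsilon$-cover $t$ and a tree decomposition of width $k$, one can find a $t$-feasible schedule of cost at most $\mathrm{OPT}+\varepsilon TP$ with*
$$(k\log n)^{O(k)}\,\varepsilon^{-k}\,m+m^{O(1)}$$
*arithmetic operations. This number is bounded by $(2k)^{O(k)}\varepsilon^{-k}m^{O(1)}$, independently of $T$.*

*Proof* Run Algorithm 4.2, and apply Lemma 4.1 with $c=H$ and $Q\le3H/\varepsilon$. If the instance is feasible, apply Lemma 4.3 to an optimal schedule. By (1), the resulting schedule costs at most $\mathrm{OPT}+\rho P$, and it is among those considered by the dynamic program. The second bound follows from (2). □

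The theorem also yields timetables that violate no bound at all, provided that the instance leaves room for buffers.

**Corollary 4.5** *Let an $\varepsilon$-cover $t$ be given, and suppose that some schedule of cost $Z$ satisfies $\ell+t\le x\le u-t$. Then an integral feasible schedule of cost at most $Z+\varepsilon TP$ can be computed in time $(2k)^{O(k)}\varepsilon^{-k}|I|^{O(1)}$.*

*Proof* The proof of Theorem 4.4 works for arbitrary rational bounds. Tightening the bounds to $\ell+t$ and $u-t$ creates no new ambiguous cycles, so the theorem applies to the tightened instance. Its output is feasible for the original instance and can be made integral as in Sect. 2. □

### 4.3 Proportional tolerances

By Theorem 3.5, we cannot expect to remove the period for proportional tolerances. We can, however, replace it by its logarithm. The idea is to store the gaps between the times in a bag only up to a factor $\lambda=1+\delta$, where $0<\delta\le1/4$. Partial schedules then agree only approximately on their common events. We make them agree exactly by deforming the time axis.

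**Definition 4.6** A *warp* is a continuous piecewise linear function $f:\mathbb R\to\mathbb R$ with slopes in $[1/\lambda,\lambda]$ and $f(y+T)=f(y)+T$. It transforms a schedule $(\pi,x)$ with $x\ge0$ into
$$\pi'_v:=f(\pi_v),\qquad x'_{ij}:=f(\pi_i+x_{ij})-f(\pi_i).$$

The result is again a schedule, and $x/\lambda\le x'\le\lambda x$. The inverse of a warp is a warp.

A *configuration* on a set $X$ of events is a map $X\to\mathbb R/T\mathbb Z$. Its *gaps* are the lengths of the arcs into which its image divides the circle. Two configurations on $X$ are *close* if a warp maps one to the other. Equivalently, they have the same cyclic order, including ties, and corresponding gaps differ by a factor of at most $\lambda$. In that case, linear interpolation provides the warp.

**Lemma 4.7** *For every set $X$, one can construct a set $K(X)$ of $(|X|\log T/\delta)^{O(|X|)}$ configurations such that every configuration on $X$ with all gaps at least $1/2$ is close to a member of $K(X)$.*

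*Proof* For empty $X$, take the empty configuration. Otherwise, choose an ordered partition of $X$, and for each part a power of $\lambda$ in $[1/(2\lambda),T]$. Scale these powers to have sum $T$. Place the parts around the circle in the chosen order, starting at 0, with these gaps. Let $K(X)$ consist of all outcomes.

Given a configuration with gaps at least $1/2$, round each gap down to a power of $\lambda$. This divides each gap by a factor in $[1,\lambda)$. The subsequent scaling multiplies it by a factor in $[1,\lambda)$. The resulting member of $K(X)$ is close to the given configuration. □

By Bodlaender and Hagerup (1998), we can compute in polynomial time a rooted binary tree decomposition of width at most $3k+2$ and height $H=O(\log n)$. Decreasing $\varepsilon$ by at most a factor of 2, we assume that $1/\varepsilon$ is an integer. Put $\delta:=\varepsilon/(4H)$, so that
$$\lambda^{2H}\le e^{\varepsilon/2}\le1+\varepsilon\le2.$$
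Assign each activity to one node $\tau$ whose bag $X_\tau$ contains both endpoints. Let $G_\tau$ consist of the events in the bags of the subtree rooted at $\tau$ and of the activities assigned to that subtree.

**Algorithm 4.8** Process the nodes from the leaves to the root. For each node $\tau$ and each $\sigma\in K(X_\tau)$, the entry $S(\tau,\sigma)$ is either empty or a schedule of $G_\tau$ that extends $\sigma$.

1. Give each activity $a=ij$ assigned to $\tau$ the smallest duration that is at least $\lambda^{-H}\ell_a$ and congruent to $\sigma_j-\sigma_i$. If it exceeds $\lambda^Hu_a$, leave the entry empty.
2. For each child $\tau'$, consider the non-empty entries $S(\tau',\sigma')$ for which the restrictions of $\sigma'$ and $\sigma$ to $X_\tau\cap X_{\tau'}$ are close. If there is none, leave the entry empty. Otherwise, take a cheapest one and warp it so that it agrees with $\sigma$ on $X_\tau\cap X_{\tau'}$.
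3. Let $S(\tau,\sigma)$ be the union of $\sigma$, the durations from Step 1, and the warped schedules.

Return a cheapest non-empty entry of the root, or report infeasibility if there is none.

The union in Step 3 is well defined, because $G_{\tau'}$ meets $X_\tau$ and the subnetwork of the other child only in $X_\tau\cap X_{\tau'}$.

**Lemma 4.9** *Every schedule returned by Algorithm 4.8 is $\varepsilon$-proportional. On a feasible instance, it returns a schedule of cost at most $(1+\varepsilon)\mathrm{OPT}$.*

*Proof* Each duration starts in $[\lambda^{-H}\ell_a,\lambda^Hu_a]$ and is warped fewer than $H$ times. This proves the first statement.

Let $(\pi^*,x^*)$ be an integral optimal schedule. From the root downward, we define for each node $\tau$ a schedule $(\pi^\tau,x^\tau)$ of the whole network whose configuration $\sigma^\tau$ on $X_\tau$ belongs to $K(X_\tau)$. It arises by one warp from the schedule of the parent, or from $(\pi^*,x^*)$ at the root. Lemma 4.7 supplies this warp: all gaps are initially at least 1, and they stay at least $\lambda^{-H}\ge1/2$.

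We claim that if $\tau$ has depth $h\in\{1,\dots,H\}$, then $S(\tau,\sigma^\tau)$ is non-empty and costs at most
$$\lambda^{2H-h}\sum_{a\in A(G_\tau)}w_ax_a^*.$$
We use induction from the leaves. For an activity $a$ assigned to $\tau$, the value $x^\tau_a$ lies in $[\lambda^{-h}x_a^*,\lambda^hx_a^*]$ and has the required residue. So Step 1 succeeds, with a duration of at most $\lambda^hx_a^*\le\lambda^{2H-h}x_a^*$.

For a child $\tau'$, the configurations $\sigma^{\tau'}$ and $\sigma^\tau$ are close on the common events. So $S(\tau',\sigma^{\tau'})$ is a candidate in Step 2, and by induction it satisfies the claimed bound with factor $\lambda^{2H-h-1}$. The chosen entry is no more expensive, and warping it multiplies its cost by at most $\lambda$. This proves the claim, which we apply at the root. □

**Theorem 4.10** *Given a tree decomposition of width $k$, one can find an $\varepsilon$-proportional schedule of cost at most $(1+\varepsilon)\mathrm{OPT}$ in time $(k\log T/\varepsilon)^{O(k)}|I|^{O(1)}$.*

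*Proof* Correctness is Lemma 4.9. Each table has $(k\log T\log n/\varepsilon)^{O(k)}$ entries, and (2) removes the factor $\log n$. The members of the sets $K(X_\tau)$ have encoding length polynomial in $k$, $\log T$ and $1/\delta$. Each event time, and each of the two ends $\pi_i$ and $\pi_i+x_{ij}$ of an activity, passes through at most $H$ affine maps with coefficients of such length. Hence all stored numbers have length polynomial in $|I|$ and $1/\varepsilon$. □

For fixed $k$, this running time is polynomial in $|I|$ and $1/\varepsilon$. By (2), it is also at most $(2k/\varepsilon)^{O(k)}\,T\,|I|^{O(1)}$, which is fixed-parameter tractable in $k$ and $1/\varepsilon$ for unary $T$. Both hardness results of Lindner and Reisch are thus evaded. Theorem 3.5 shows that, unless FPT = W[1], proportional tolerances cannot give fixed-parameter tractability for binary $T$.

## 5 Line-based event-activity networks

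A line-based network has driving and dwelling activities along each line, and transfer activities between lines that share a station. Its treewidth is at most $3/2$ times the carvingwidth of the underlying line network (Lindner & Reisch, 2022, Theorems 4.12 and 6.7). If all lines are paths, then the driving and dwelling activities form a forest. By Example 2.5, we can keep them exact and relax only the transfers. In this situation, two translates of the grid per event suffice.

Let $F\subseteq A$ be a forest. Root each component of $(V,F)$. Let $\mathrm{lo}_v$ and $\mathrm{hi}_v$ be the smallest and the largest signed total duration that the bounds allow on the path from the root to $v$.

**Lemma 5.1** *For every $g>0$ and every feasible schedule $(\pi,x)$ with $x=\nabla\pi$ on $F$, there is a $\varphi\in[-2g,0]^V$ such that $\ell\le x+\nabla\varphi\le u$ on $F$ and $\pi_v+\varphi_v\in\{\mathrm{lo}_v,\mathrm{hi}_v\}+g\mathbb Z$ for all $v$.*

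*Proof* A vector $\pi'$ satisfies $\ell\le\nabla\pi'\le u$ on $F$ if and only if both $\pi'-\mathrm{lo}$ and $\mathrm{hi}-\pi'$ are nondecreasing away from the roots. In particular, the points
$$z_v:=\frac1g\,(\pi_v-\mathrm{lo}_v,\ \mathrm{hi}_v-\pi_v)\in\mathbb R^2$$
are nondecreasing away from the roots in both coordinates.

A *staircase* is a curve that runs along the lines of the integer grid by steps to the right and upward, is infinite in the backward direction, and ends in a lattice point. Give each root $v$ a staircase ending in $\lfloor z_v\rfloor$. Give every other event $v$ an extension of its parent's staircase that ends in $\lfloor z_v\rfloor$.

Let $z'_v$ be the point on the staircase of $v$ whose coordinate sum is 2 less than that of $z_v$. It exists because rounding down loses less than 2. The points $z'_v$ are nondecreasing away from the roots, since a parent and its child have their points on a common staircase, with nondecreasing coordinate sums. Put
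$$\pi'_v:=\mathrm{lo}_v+gz'_{v,1}=\mathrm{hi}_v-g(z'_{v,2}+2).$$
Then $\ell\le\nabla\pi'\le u$ on $F$. One coordinate of $z'_v$ is an integer, so $\pi'_v\in\{\mathrm{lo}_v,\mathrm{hi}_v\}+g\mathbb Z$. Finally, $z'_v\le z_v$ and the coordinate sums differ by 2. Hence $\varphi:=\pi'-\pi$ lies in $[-2g,0]^V$. □

**Theorem 5.2** *Given a forest $F\subseteq A$ and a tree decomposition of width $k$, one can find with $O(k^{O(1)}(6/\varepsilon)^km)$ arithmetic operations a schedule that satisfies all bounds on $F$, misses the other bounds by at most $\varepsilon T$, and costs at most $\mathrm{OPT}+\varepsilon TP$.*

*Proof* Apply Lemma 4.1 with $L_v:=\{\mathrm{lo}_v,\mathrm{hi}_v\}$ and $Q:=\lceil2/\varepsilon\rceil\le3/\varepsilon$, where $t=0$ on $F$ and $t=\varepsilon T$ elsewhere. In an optimal schedule, we can shift event times by multiples of $T$ so that $x=\nabla\pi$ on $F$. Lemma 5.1 then changes each duration by at most $2g\le\varepsilon T$, and (1) bounds the cost. □

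Transfers are usually *free*, that is, $u_a\ge\ell_a+T-1$. In this case we obtain an exactly feasible timetable that competes with the best timetable having a buffer on every transfer.

**Corollary 5.3** *Consider a line-based network in which all lines are paths and all transfers are free. Let $Z$ be the minimum cost of a schedule that satisfies the driving and dwelling bounds and has $x_a\ge\ell_a+\varepsilon T$ on every transfer. Given a tree decomposition of width $k$, an integral feasible schedule of cost at most $Z+\varepsilon TP$ can be computed in time $(6/\varepsilon)^k|I|^{O(1)}$.*

*Proof* Give each transfer the bounds $[\ell_a+\varepsilon T,\ \ell_a+\varepsilon T+T]$. This instance is feasible and has optimum $Z$. Apply Theorem 5.2, whose proof works for rational bounds, with $F$ the set of driving and dwelling activities. The result satisfies all original lower bounds and the upper bounds on $F$. Fix its offsets and compute an integral optimum subject to these constraints only. Then reduce each transfer duration by a multiple of $T$ into $[\ell_a,\ell_a+T-1]$. Neither step increases the cost. □

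## 6 Conclusion

The period in the running time $O(nT^k)$ reflects the precision with which ambiguous cycles have to close up. Two-sided tolerances totaling $\varepsilon T$ on each such cycle let $1/\varepsilon$ take the place of $T$, wherever they are placed and at an additive loss of $\varepsilon TP$ in the objective. For proportional tolerances, its place is taken by $k\log T/\varepsilon$, and under ETH this is optimal up to a constant factor in the exponent.

The algorithms remain exponential in the treewidth. They do not help with the benchmark instance R1L1, which has $T=60$ and treewidth at least 57 (Lindner & Reisch, 2022). Their advantage lies in networks of small width with finely resolved times.

We leave two questions open. Can the additive term $\varepsilon TP$ in Theorem 4.4 be avoided? And can the factor $(2k)^{O(k)}$ be improved to $2^{O(k)}$ for every $\varepsilon$-cover, as it can in Theorem 5.2?
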